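# A CHARACTERIZATION OF CHAIN GRAPH MODELS BY UNIQUENESS OF THE MAXIMUM LIKELIHOOD ESTIMATE

Claude

*Autonomous unpublished manuscript*

#### Abstract

In the normal model of an undirected graph, an acyclic digraph or a chain graph, the likelihood has a single local maximum for every positive definite sample covariance matrix. Other conditional independence restrictions can produce several. Here it is shown that chain graphs account for every case in which this never happens. Consider an arbitrary list of conditional independence statements about finitely many jointly normal vectors, each of dimension at least two. Neither a graphical representation nor smoothness of the model is assumed. Then the maximum likelihood estimate is always unique if and only if the model is that of a chain graph in the sense of Lauritzen, Wermuth and Frydenberg. Thus uniqueness alone forces a recursive factorization of the likelihood. The proof constructs the chain graph from the model, and consequences for model fitting are described.

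**1. Introduction.** Graphical models owe much of their usefulness to the form of their likelihoods. The normal model of an undirected graph is a regular exponential family. The likelihood of an acyclic digraph (ADG) is a product of regression likelihoods with unrelated parameters. The chain graphs of Lauritzen and Wermuth (1989) and Frydenberg (1990) combine these two features. Andersson, Madigan and Perlman (1997) represented each Markov equivalence class of ADG's by one chain graph, its essential graph, and proposed that inference be based on the factorization over its chain components.

Many other families of conditional independence models have been proposed. They include multivariate regression graphs [Cox and Wermuth (1993)], chain graphs with an alternative Markov property [Andersson, Madigan and Perlman (2001)] and ancestral graphs [Richardson and Spirtes (2002)]. Their likelihoods are less tractable [Drton and Eichler (2006)]. Two seemingly unrelated regressions already give a multimodal example [Drton and Richardson (2004)]. Beyond these families lie the models defined by arbitrary lists of statements. These may have singularities [Drton and Xiao (2010)], and the implications among their statements have no finite axiomatization [Sullivant (2009)].

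It is natural to ask which of all these models have a well-behaved likelihood. The closest earlier results treat given families, or the stronger requirement of an explicit estimate. Alexandr and Hoşten (2022) describe the set of samples that share a maximum likelihood estimate (MLE) in undirected and ADG models. Améndola, Gustafsson, Kohn, Marigliano and Seigal (2023) relate rational MLE's to a differential equation. Améndola, Dinu, Michałek and Vodička (2024) show that an undirected model has a rational MLE only if its graph is chordal.

We answer the question for variables of dimension at least two. *The MLE is unique for every positive definite sample covariance matrix if and only if the model is a chain graph model.* The hypothesis mentions no graph and no ordering of the variables; both are recovered from the likelihood. The restriction on dimension is discussed in Section 7.

The theorem is stated in Section 2. Section 3 converts uniqueness into an inequality between densities and shows that a model with this property is determined by its members near the identity matrix. Section 4, the main part of the argument, identifies sets of variables that can be treated as responses to all the others. The chain graph is constructed in Section 5. Examples appear in Section 6 and consequences in Section 7. Standard facts about chain graphs are collected in the Appendix.

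**2. Normal conditional independence models: the main theorem.** Let $V$ be finite and let $x=(x_v\mid v\in V)$, where $x_v\in\mathbb R^{d_v}$. A centered nonsingular normal law for $x$ is identified with its precision matrix $K=\Sigma^{-1}$, a point of the positive definite cone $\mathcal P$. We write $K(x)=x^TKx$ and $K(x,y)=x^TKy$. The positive semidefinite order is denoted by $\preceq$, and "closed" means closed in $\mathcal P$.

Fix any list $\mathcal I$ of statements $a\perp b\mid C$, where $a\ne b$ and $C\subseteq V\setminus\{a,b\}$. (Under normality, a statement about two sets of vertices is a conjunction of these.) Let $M_d$ be the set of laws that satisfy $\mathcal I$. It is defined in $\mathcal P$ by polynomial equations and has two evident properties.

(P1) $M_d$ is invariant under nonsingular linear transformations of each $x_v$.

(P2) Divide the coordinates of each $x_v$ into two *layers*, of dimensions $d'_v$ and $d''_v$, possibly zero. Then $K'\oplus K''\in M_d$ iff $K'\in M_{d'}$ and $K''\in M_{d''}$.

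The *skeleton* of $\mathcal I$ joins $a$ and $b$ when no statement $a\perp b\mid C$ is listed. Equivalently, the model contains the laws in which $x_a$ and $x_b$ are the only correlated pair. An entry of a symmetric matrix is *free* if it lies in a diagonal block or in the block of an edge. Let $\nu$ be the number of free entries on or above the diagonal.

For a sample covariance matrix $S\in\mathcal P$ the log-likelihood is, up to constants,
$$\ell_S(K)=\log\det K-\operatorname{tr}KS .$$
It attains its maximum on every nonempty closed set.

**Theorem 2.1.** *Suppose that $d_v\ge2$ for all $v$. The following are equivalent.*

(i) *For every $S\in\mathcal P$, the MLE in $M_d$ is unique.*

(ii) *The MLE can be chosen as a continuous function of $S$.*

(iii) *For every $S\in\mathcal P$, $\ell_S$ has exactly one local maximum on $M_d$.*

(iv) *For any two densities $p_1,p_2$ in the model, some density $p$ in the model satisfies $p\ge\sqrt{p_1p_2}$ everywhere.*

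(v) *$M_d$ is the model $M_d(G)$ of a chain graph $G$ on $V$.*

The implication (v) ⇒ (iii) is classical and is recalled in the Appendix. The substance of the theorem is (i) ⇒ (v).

**3. First characterization of uniqueness.** No restriction on $d$ is needed in this section.

**Definition 3.1.** Let $\lambda_i\ge0$ sum to one and put $\bar K=\sum\lambda_iK_i$. Then $K$ *dominates* the $K_i$ with weights $\lambda_i$ if
$$K\preceq\bar K,\qquad \log\det K\ge\sum\lambda_i\log\det K_i .$$

Condition (iv) asks for domination of two laws with equal weights. We shall often use the following observation, which is immediate from the eigenvalues of $J^{-1}K$:
$$K\preceq J,\quad \log\det K\ge\log\det J-\varepsilon\quad\Longrightarrow\quad e^{-\varepsilon}J\preceq K\preceq J. \tag{3.1}$$

The next lemma is an analogue of the Bunt–Motzkin theorem on sets with unique nearest points. Its use of the differentiability of a conjugate function is standard in that subject; see Bauschke, Wang, Ye and Yuan (2009) for Bregman distances.

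**Lemma 3.1.** *Conditions* (i)–(iv) *are equivalent for any nonempty closed $M\subseteq\mathcal P$. When they hold, every finite weighted family in $M$ is dominated by some $K\in M$. If a sign change of coordinates preserves $M$ and $\bar K$, then $K$ can be chosen invariant under it.*

*Proof.* The function $L(S)=\max_M\ell_S$ is convex, and its subdifferential is the convex hull of the negatives of the maximizers. Hence (i) and (ii) are each equivalent to differentiability of $L$.

Assume (i), put $c=\sum\lambda_i\log\det K_i$, and note that $L(S)+\operatorname{tr}\bar KS\ge c$. For $\varepsilon>0$, the strictly convex function
$$L(S)+\operatorname{tr}\bar KS+\varepsilon(\operatorname{tr}S-\log\det S)$$
therefore has a unique minimizer $S\in\mathcal P$. Its MLE is $K_\varepsilon=\bar K+\varepsilon(I-S^{-1})\preceq\bar K+\varepsilon I$. Moreover,
$$\log\det K_\varepsilon=L(S)+\operatorname{tr}\bar KS+\varepsilon\operatorname{tr}(S-I)\ge c-\varepsilon\operatorname{tr}I .$$
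Any limit point of $K_\varepsilon$ as $\varepsilon\to0$ lies in $M$ and dominates the family. Invariance follows from the uniqueness of $S$ and $K_\varepsilon$. In particular (iv) holds.

If $K_\lambda$ dominates $K_1\ne K_2$ with positive weights $1-\lambda,\lambda$, then
$$\ell_S(K_\lambda)>(1-\lambda)\ell_S(K_1)+\lambda\ell_S(K_2).$$
Strictness comes from the trace if $K_\lambda\neq\bar K$, and from strict concavity of $\log\det$ otherwise. Thus (iv) implies (i). By (3.1), $K_\lambda\to K_1$ as $\lambda\to0$. So under (i), $K_1$ cannot be a local maximum if $\ell_S(K_2)\ge\ell_S(K_1)$. This gives (iii), which implies (i). □

A model satisfying (i)–(iv) will be called *unimodal*.

**Lemma 3.2.** *Let $M_d$ be unimodal and divide the coordinates into two layers.*

(a) *$M_{d'}$ and $M_{d''}$ are unimodal.*

(b) *For each $H\in M_d$ there is $H'\oplus H''\in M_d$ such that $H'$ and $H''$ are $\preceq$ the corresponding diagonal blocks of $H$, and $\det H'\det H''\ge\det H$.*

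*Proof.* Consider the sign change of the second layer. It fixes the unique MLE for a block-diagonal $S$, so that MLE is block-diagonal, and (a) follows from (P2). For (b), apply Lemma 3.1 to $H$ and its image, with equal weights. □

**Lemma 3.3.** *Let $M_d$ be unimodal.*

(a) *Near $I$, $M_d$ is an analytic manifold of dimension $\nu$.*

(b) *If a closed connected analytic submanifold $N$ of $\mathcal P$ agrees with $M_d$ near $I$, then $M_d=N$.*

*Proof.* Choose one statement for each nonadjacent pair, and let $\varphi(K)$ collect the corresponding conditional covariances. The differential of $\varphi$ at $I$ extracts the nonfree entries, up to sign. So near $I$ the set $\{\varphi=0\}$ is a manifold, with the free entries as coordinates.

(a) Let $\Theta$ have only free entries. Write it as an average of matrices $\Theta_i$, each supported on the block of one vertex or one edge. Then $I+\varepsilon\Theta_i\in M_d$ for small $\varepsilon$. By (3.1), a law dominating these is $I+\varepsilon\Theta+O(\varepsilon^2)$. Hence an analytic function on $\{\varphi=0\}$ that vanishes on $M_d$ can have no nonzero lowest-order term at $I$. The remaining statements of $\mathcal I$ therefore hold on $\{\varphi=0\}$ near $I$.

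(b) Analytic continuation gives $N\subseteq M_d$. Outside a null subset $N_0$ of $N$, the differential of $\varphi$ is onto, and $M_d$ agrees locally with $N$.

The pairs $(K,S)$ for which $K$ is a critical point of $\ell_S$ on $N$ form an open subset of an affine bundle over $N$, of total dimension $\dim\mathcal P$. Those with $K\in N_0$ project onto a null set of $S$. For almost every $S$, then, a maximizer over $N$ is a local maximizer over $M_d$, and hence a global one. By continuity the two maximum values agree for all $S$. Taking $S=K^{-1}$ with $K\in M_d$ shows that $K\in N$. □

**4. Relay sets and the factorization of the model.** In this section the model $M_2$, with all $d_v=2$, is assumed unimodal. Write $M$ for the scalar model, with all $d_v=1$. Write $M^W$ for the model with $d_v=1$ on $W$ and $d_v=0$ elsewhere. These are unimodal by Lemma 3.2. The proofs are given after the statements.

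In the ADG $a\to w\leftarrow b$, the variable $x_w$ can reproduce $x_a-x_b$ almost exactly while revealing nothing about $x_a+x_b$. So can the descendants of $w$. This property makes sense without a graph.

**Definition 4.1.** Let $a,b$ be nonadjacent and put $z=x_a-x_b$. A nonempty $R\subseteq V\setminus\{a,b\}$ is a *relay set* for $a,b$ if there is a sequence $Q_n\in M^{R\cup\{a,b\}}$ along which
$$\operatorname{corr}^2(x_w,z)\to1\quad(w\in R),\qquad \liminf\frac{\operatorname{Var}(x_a+x_b\mid z,x_R)}{\operatorname{Var}z}\ge1 .$$
It is *maximal* if no relay set for the same pair properly contains it.

**Proposition 4.1.** *Suppose that $a\perp b\mid C$ throughout $M$.*

(a) *Every relay set for $a,b$ is disjoint from $C$.*

(b) *Let $a,c_1,\dots,c_k,b$ be a path in the skeleton that avoids $C$. Suppose that each statement of $\mathcal I$ about any other pair of vertices of the path conditions on a vertex between them. Then $\{c_1,\dots,c_k\}$ is a relay set for $a,b$.*

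For the rest of the statements, let $R$ be a maximal relay set and let $A=V\setminus R$. Write $K=(\Sigma_A,B,\Lambda)$ when
$$K(x)=K^A(x_A)+\Lambda^{-1}(x_R-Bx_A),\qquad K^A=\Sigma_A^{-1}.$$
Thus $B$ is the regression matrix of $x_R$ on $x_A$. Its column for $f\in A$ is denoted by $B_f$. Since $K^A(x_A)=\min_{x_R}K(x)$, the map $K\mapsto K^A$ preserves $\preceq$.

The key step strengthens domination, in infinitesimal form, by an inequality for the marginal law of $x_A$.

**Proposition 4.2.** *There is a neighborhood of $I$ with the following property. Let $K_1\in M$ lie in it and have regression matrix $B_1$. For any $K_2\in M$ and $m\in\mathbb R^A$, there is a tangent vector $\Theta$ to $M$ at $K_1$ such that, with $\tilde m=(m,B_1m)$,*
$$\Theta\preceq K_2-K_1,\qquad \Theta(\tilde m)\le K_2^A(m)-K_1^A(m),\qquad \operatorname{tr}K_1^{-1}\Theta\ge\log\frac{\det K_2}{\det K_1}. \tag{4.1}$$

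**Proposition 4.3.** *Let $(\Sigma_A,B,\Lambda)\in M$ be sufficiently near $I$, let $f\in A$ and let $|s|\le1$. Replace $B_f$ by $sB_f$ and all other columns of $B$ by zero. The resulting law is in $M$.*

**Theorem 4.1.** *Suppose also that $M^W$ is a chain graph model for every $W\ne V$. If $e\perp f\mid C$ holds throughout $M$, then so does*
$$e\perp f\mid C\cap A\quad\text{if }e,f\in A,\qquad\qquad e\perp f\mid (C\cup A)\setminus\{f\}\quad\text{if }e\in R. \tag{4.2}$$

The proofs rest on the following variance bound.

**Fact 1.** *Let $a\perp b\mid C$ hold under a law $H$, in any dimension. Let $\alpha,\beta$ be linear forms in $x_a,x_b$, respectively, and use $z=\alpha-\beta$ as a coordinate. Let $H^\circ$ be the restriction of $H$ to $\{z=0\}$. Suppose that $H^\circ\preceq(1+\varepsilon)J$, where $J$ is a precision form on $\{z=0\}$ under which $\operatorname{Var}(\alpha+\beta\mid x_C)\ge(1-\varepsilon)t^2$. Then*
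$$\det H\le(1+O(\varepsilon))\,t^{-2}\det J .$$
*If also $\det H\ge(1-\varepsilon)t^{-2}\det J$, then $H^\circ$ and $\operatorname{Var}_Hz$ are within factors $1+O(\varepsilon)$ of $J$ and $t^2$.*

*Proof.* The form $H^\circ$ is the conditional precision given $z$, and $\det H=\det H^\circ/\operatorname{Var}_Hz$. Conditional variances decrease as the precision increases. Hence
$$\operatorname{Var}z\ge\operatorname{Var}(\alpha-\beta\mid x_C)=\operatorname{Var}(\alpha+\beta\mid x_C)\ge\operatorname{Var}(\alpha+\beta\mid x_C,z)\ge\frac{1-\varepsilon}{1+\varepsilon}\,t^2 .$$
Both assertions follow, the second with the help of (3.1). □

*Proof of Proposition 4.1.* (a) Extend $Q_n$ to $V$ by independent variables. Then $\operatorname{Var}(z\mid x_C)=\operatorname{Var}(x_a+x_b\mid x_C)\ge(1-o(1))\operatorname{Var}z$. This is impossible if $C$ meets $R$.

(b) Work in $M^W$, where $W$ is the vertex set of the path. In this model $a\perp b$. For $\tau,\delta>0$, put $y_i=(x_{c_{i+1}}-x_{c_i})/\delta$ and
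$$K_1=x_a^2+x_b^2+(x_{c_1}-2\tau x_a)^2+|y|^2,\qquad K_2=x_a^2+x_b^2+(x_{c_k}+2\tau x_b)^2+|y|^2 .$$
Each is a Markov chain along the path with one endpoint made independent, so both lie in $M^W$. Dominate them with equal weights.

Let $\delta\to0$, using the coordinates $(x_a,x_b,x_{c_1},y)$. A limit point $K$ of the dominating laws satisfies $a\perp b$, has $\det K\ge1$, and obeys
$$K\preceq K_0+\tau^2(x_a+x_b)^2,\qquad K_0:=x_a^2+x_b^2+\{x_{c_1}-\tau(x_a-x_b)\}^2+|y|^2 .$$
Apply Fact 1 with $\alpha=x_a$, $\beta=-x_b$, $J=K_0^\circ$ and $\varepsilon=0$. It shows that $\det K=1$ and that $K=K_0$ on $\{x_a+x_b=0\}$. A semidefinite form vanishing on this hyperplane is a multiple of $(x_a+x_b)^2$. So $K-K_0$ is such a multiple, and the determinant forces $K=K_0$.

Now let $\tau\to\infty$, taking $\delta$ small enough for each $\tau$. The dominating laws satisfy Definition 4.1. □

*Proof of Proposition 4.2.* Let $a,b$ be the pair to which $R$ belongs, and fix a statement $a\perp b\mid C$ in $\mathcal I$. We use two scalar layers, $x^*$ and $x$. Give $x^*$ the law $Q_n$, extended by independent standard variables, and put $z=x_a^*-x_b^*$.

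Let $\lambda=\lambda_n\to0$ slowly enough and put $t=\lambda^{-2}$. After rescaling the variables in $R\cup\{a,b\}$,
$$\operatorname{Var}z=t^2,\qquad \operatorname{Var}(x_w^*-z)\le\lambda^4\ \ (w\in R),\qquad \operatorname{Var}(x_a^*+x_b^*\mid z,x_R^*)\ge(1-\lambda^2)t^2. \tag{4.3}$$
Complete $z$ to coordinates $(z,\xi)$ for $x^*$, with $\xi$ standard normal and independent of $z$. For $\xi$ take the orthonormalized residuals of $x_R^*$ given $z$, the standardized residual of $x_a^*+x_b^*$ given $(z,x_R^*)$, and the remaining $x_v^*$. In these coordinates $x_w^*-z$ has coefficients $O(\lambda^2)$ for $w\in R$.

Let $\Delta$ be the diagonal matrix with diagonal $(B_2-B_1)m$. By (P1) and (P2), the laws
$$H_1=z^2/t^2+|\xi|^2+K_1(x),\qquad H_2=z^2/t^2+|\xi|^2+K_2\big((x_A,\ x_R+\Delta x_R^*)\big)$$
lie in $M_2$. In the coordinates $(z,\xi,x)$ they have determinants $t^{-2}\det K_i$. Let $H\in M_2$ dominate them with weights $1-\lambda,\lambda$. Bars will denote averages with these weights, and $c$ the average of the $\log\det K_i$. Constants may depend on $K_1$, $K_2$ and $m$.

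We have $\bar H^\circ=I\oplus\bar K+O(\lambda^2)$ and $c=\log\det\bar K+O(\lambda)$. Fact 1 and (4.3) give
$$H^\circ=I\oplus K_1+O(\lambda),\qquad \operatorname{Var}_Hz=(1+O(\lambda))t^2. \tag{4.4}$$
Write $E_H[(\xi,x)\mid z]=\mu z$, so that
$$H=z^2/\operatorname{Var}_Hz+H^\circ\big((\xi,x)-\mu z\big).$$
Since $H^\circ(\mu)\le H_{zz}\le\bar H_{zz}=O(\lambda)$, we have $\mu\to0$. Let $\mu_A$ be the part of $\mu$ belonging to $x_A$. The maximality of $R$ enters through the following fact, proved below.

**Fact 2.** *If $K_1$ is sufficiently near $I$, then $\mu_A=O(1/t)$ for every $K_2$ and $m$.*

Evaluate $H\preceq\bar H$ at $z=1$, $\xi=0$, $x=\tilde m$. By the choice of $\Delta$, the value of $\bar H$ there is $(1-\lambda)K_1^A(m)+\lambda K_2^A(m)+O(\lambda^2)$. The value of $H$ is at least $\Omega^{-1}(m-\mu_A)$, where $\Omega=\operatorname{Var}_H(x_A\mid z)$.

By (4.4), $H_{x\xi}=O(\lambda)$. Hence $\operatorname{Var}_H(x\mid z)^{-1}=H_{xx}+O(\lambda^2)$, and so $\Omega^{-1}=(H_{xx})^A+O(\lambda^2)$. Since $\mu_A=O(\lambda^2)$ by Fact 2,
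$$(H_{xx})^A(m)\le(1-\lambda)K_1^A(m)+\lambda K_2^A(m)+O(\lambda^2). \tag{4.5}$$

Apply Lemma 3.2(b) to $H$ and the two layers, obtaining $Q'\oplus K'$ with $K'\in M$. The restriction of $Q'$ to $\{z=0\}$ is $\preceq(1+O(\lambda^2))I$. So Fact 1 gives $\det Q'\le(1+O(\lambda^2))t^{-2}$. Therefore
$$K'\preceq H_{xx}\preceq\bar K,\qquad \log\det K'\ge c-O(\lambda^2),$$
and (4.5) holds with $K'$ in place of $H_{xx}$. By (3.1), $K'=K_1+O(\lambda)$. Any limit point $\Theta$ of $(K'-K_1)/\lambda$ satisfies (4.1), because the derivative of $K^A(m)$ at $K_1$ in the direction $\Theta$ is $\Theta(\tilde m)$. □

*Proof of Fact 2.* Suppose not. Take counterexamples with $K_1\to I$, and from each select a sufficiently late term. This gives a sequence of laws $H\in M_2$, with coordinates as above, such that
$$t\to\infty,\quad H^\circ\to I,\quad t^{-2}\operatorname{Var}_Hz\to1,\quad \mu\to0,\quad t|\mu_A|\to\infty .$$
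Pass to a subsequence along which each entry of $t\mu$ is bounded or diverges in absolute value.

The entry for $x_a$ is bounded. Otherwise some multiple $y$ of $x_a$ has $\operatorname{Var}(y-z)=o(t^2)$. Condition on both layers at $C$. Since $y-z=(y-x_a^*)+x_b^*$ and $a\perp b\mid C$, the conditional variance of $x_b^*$ is $o(t^2)$. Given $z$ as well, the same is then true of $x_a^*+x_b^*=z+2x_b^*$. This contradicts (4.3) and $H^\circ\to I$. The entry for $x_b$ is bounded for the same reason.

Let $R'$ consist of $R$ and those $v\in A\setminus\{a,b\}$ for which the entry for $x_v^*$ or for $x_v$ diverges. Then $R'\ne R$. We show that $R'$ is a relay set.

Let $h$ be the point $z=1$, $(\xi,x)=\mu$, so that $H(h)=O(t^{-2})$. Change coordinates within each vertex of $R'$ so that its second coordinate vanishes at $h$. For $w\in R$, subtract from $x_w$ a multiple of $x_w^*$; the multiple tends to zero. For $v\in R'\setminus R$, rotate the pair $(x_v^*,x_v)$. These changes preserve $\det H$ and the limit $H^\circ\to I$.

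Form a new first layer from the $x_v^*$ with $v\in R'\cup\{a,b\}$. All other coordinates of $h$ are $O(1/t)$. Setting them to zero gives a point $h'$ with $H(h')=O(t^{-2})$. Apply Lemma 3.2(b) to this division, and let $Q'\in M^{R'\cup\{a,b\}}$ be the first summand. Fact 1, applied to the direct sum, gives $Q'^\circ\to I$ and $t^{-2}\operatorname{Var}_{Q'}z\to1$.

Also $Q'(h')\le H(h')=O(t^{-2})$. So the regression coefficients on $z$ under $Q'$ differ by $O(1/t)$ from those under $H$. It follows that $\operatorname{corr}^2(x_v^*,z)\to1$ under $Q'$ for every $v\in R'$. The second condition of Definition 4.1 follows from (4.3) and $Q'^\circ\to I$. This contradicts the maximality of $R$. □

*Proof of Proposition 4.3.* Let $K\in M$ be near $I$ and fix $f\in A$. We first find tangent directions that change only $B_f$. For this purpose we may rescale so that $\operatorname{Var}x_f=1$. Put $\eta=\|K-I\|$.

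Give the hyperplane $\{x_f=0\}$ the inner product $\langle y,y'\rangle=K(y,y')$. In this proof $^\circ$ denotes restriction to that hyperplane, and norms and traces there refer to this inner product. Let $p$ be column $f$ of $K^{-1}$, so that $K(p,y)=0$ on the hyperplane. A symmetric form $\Theta$ is described by the triple $(\Theta^\circ,\theta,r)$, where $\theta=\Theta(p)$ and $\Theta(p,y)=-\langle r,y\rangle$. Then
$$\operatorname{tr}K^{-1}\Theta=\operatorname{tr}\Theta^\circ+\theta .$$

Let $T$ be the space of those $r$ for which $(0,0,r)$ is tangent to $M$, and put $T_0=T\cap\mathbb R^R$. For $r\in\mathbb R^R$, the direction $(0,0,r)$ adds $r$ to $B_f$ and changes nothing else in $(\Sigma_A,B,\Lambda)$.

Let $w\in R$ be adjacent to $f$, and define $g$ by $\langle g,y\rangle=y_w$. Let $Y$ be any vector of the hyperplane orthogonal to $\mathbb R^R$. The vectors of the form $(m,Bm)$ are those that are $K$-orthogonal to $\mathbb R^R$. We may therefore apply Proposition 4.2 with
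$$K_1=K,\qquad K_2(x)=|x|^2-2sx_wx_f+s^2x_f^2,\qquad \tilde m=p+Y/s,$$
and let $s\to\infty$. Here $K_2\in M$, $K_2^A=I$ and $\det K_2=1$.

Put $Z=K_2-K-\Theta\succeq0$ and $\rho=r/s$. For large $s$, (4.1) gives
$$\Theta^\circ=O(\eta)-Z^\circ,\qquad \theta-2\langle\rho,Y\rangle+\Theta^\circ(Y)/s^2\le O(\eta),\qquad \operatorname{tr}\Theta^\circ+\theta\ge-O(\eta),$$
with constants independent of $Y$. Consequently $\theta\ge-O(\eta)$ and
$$(1-o(1))\operatorname{tr}Z^\circ\le O(\eta)+2\langle\rho,Y\rangle .$$
Further, $Z(p)\le s^2+O(s)$ and $Z(p,y)=s\langle\rho-g,y\rangle+O(\|y\|)$. Summing the Cauchy–Schwarz inequality for $Z$ over an orthonormal basis gives
$$\|\rho-g+o(1)\|^2\le(1+o(1))\operatorname{tr}Z^\circ .$$
These bounds show that $\rho$, $\Theta^\circ$ and $\theta$ remain bounded. A limit point of $\Theta/s$ thus yields $\rho\in T$ with
$$\|\rho-g\|^2-2\langle\rho,Y\rangle\le O(\eta). \tag{4.6}$$

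Let $g_0$ be the projection of $g$ on $T_0$. Since $T_0^\perp=T^\perp+(\mathbb R^R)^\perp$, we can choose $Y$ so that $g-g_0+Y\perp T$. The left side of (4.6) then equals $\|\rho-g_0\|^2+\|g-g_0\|^2$. So $T_0$ contains a vector within $O(\sqrt\eta)$ of the coordinate vector of $w$. This holds for each neighbor $w$ of $f$ in $R$. For small $\eta$, therefore, $T_0$ projects onto the coordinates of those neighbors.

Near $I$, the nonfree entries of $(\Sigma_A,B,\Lambda)$ are analytic functions on $M$ of the free entries, by Lemma 3.3(a) and its proof. We have just shown that the free entries of $B_f$ affect only the nonfree entries of $B_f$. When all free entries of $B$ vanish, so does $B$, by the symmetry $x_R\to-x_R$. Hence all columns but $B_f$ can be set to zero without leaving $M$.

Now let $K$ have only this one nonzero column. Apply Proposition 4.2 with $\tilde m=p$ and with $K_2$ the image of $K$ under $x_R\to-x_R$. We obtain $\Theta^\circ\preceq0$, $\theta\le0$ and $\operatorname{tr}\Theta^\circ+\theta\ge0$. Thus $\Theta^\circ=0$ and $\theta=0$. Then $Z^\circ=0$, so $Z(p,y)=0$ on the hyperplane, which gives $r=-2B_f$.

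Hence $B_f\in T_0$. This is Euler's relation of degree one for the nonfree entries of $B_f$ as functions of its free entries. Being analytic, these functions are linear, and the proposition follows. □

*Proof of Theorem 4.1.* Fix $f\in A$. Since $a,b\in A$, the models $M^A$, $M^R$ and $M^{R\cup\{f\}}$ are chain graph models. In particular they are closed connected analytic manifolds.

Write the members of $M^{R\cup\{f\}}$ as $(\sigma,r,\Lambda)$. By Proposition 4.3 and analytic continuation, this model is preserved by $r\mapsto sr$ for every real $s$. Its projection onto $(0,\infty)\times M^R$ has the section $r=0$, so it is a submersion along that section. Each fiber is thus a cone that is smooth at its vertex. It is therefore a linear space $E_f(\Lambda)$, equal to the kernel of the differential of the projection. By (P1) it does not depend on $\sigma$. These spaces form an analytic vector bundle over $M^R$, whose rank is the number of neighbors of $f$ in $R$. Hence
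$$N=\{(\Sigma_A,B,\Lambda)\mid \Sigma_A^{-1}\in M^A,\ \Lambda^{-1}\in M^R,\ B_f\in E_f(\Lambda)\text{ for all }f\in A\}$$
is a closed connected analytic manifold of dimension $\nu$.

Suppose that $e\perp f\mid C$ holds in $M$, with $e\in R$ and $f\in A$. Let $u^Tx_R$ be the residual of $x_e$ given $x_{C\cap R}$ under the covariance matrix $\Lambda$. Suppose that $M$ contains, for all small $s$, the law $(\Sigma_A,B,\Lambda)$ whose only nonzero column is $B_f=sr$. The derivative of $\operatorname{Cov}(x_e,x_f\mid x_C)$ at $s=0$ is $u^Tr\operatorname{Var}(x_f\mid x_{C\cap A})$. Therefore
$$u^Tr=0. \tag{4.7}$$
In particular (4.7) holds on $E_f(\Lambda)$.

Take one such equation for each nonneighbor $e$ of $f$ in $R$. For $\Lambda$ near $I$ they are independent, so by dimension they define $E_f(\Lambda)$. Proposition 4.3 now shows that $M\subseteq N$ near $I$. Both are manifolds of dimension $\nu$ there, so $M=N$ by Lemma 3.3.

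It remains to read off (4.2). The case $e,f\in A$ follows from $\Sigma_A^{-1}\in M^A$, and the case $e,f\in R$ from $\Lambda^{-1}\in M^R$. For $e\in R$ and $f\in A$, the coefficient of $x_f$ in the regression of $x_e$ on $x_{C\cup A}$ is $u^TB_f$. It vanishes by (4.7). □

**5. Construction of the chain graph.** The graph is built from its last block backward.

THE CONSTRUCTION. Among the maximal relay sets of all nonadjacent pairs, choose one, $R$, of least cardinality. If there are none, put $R=V$. Construct a chain graph $G_A$ for $M^A$ recursively, where $A=V\setminus R$. Add the edges of the skeleton within $R$ as lines, and those between $A$ and $R$ as arrows into $R$. Call the result $G$.

**Theorem 5.1.** *If $M_2$ is unimodal, then $M$ is the scalar model of $G$.*

*Proof.* Use induction on $|V|$. By Lemma 3.2(a), the induction hypothesis applies to every proper subset of $V$. So (4.2) holds, by Theorem 4.1 if $R\ne V$ and trivially if $R=V$.

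We claim that if $e\in R$ and $e\perp f\mid C$ holds in $M$, then $C$ meets every path from $e$ to $f$ whose interior lies in $R$. Otherwise choose a shortest offending path, over all such statements. Only its endpoint $f$ can lie outside $R$, so by minimality it satisfies the hypothesis of Proposition 4.1(b). Hence $e,f$ have a maximal relay set $R'$. By (4.2) and Proposition 4.1(a), $R'\subseteq R\setminus\{e\}$. This contradicts the choice of $R$ and proves the claim.

For each nonadjacent pair, take a statement of the form (4.2). It holds in $M$, and we check that it holds in the model of $G$. If $e,f\in A$, this follows from the induction hypothesis. If $e\in R$, the unconditioned variables lie in $R\cup\{f\}$. Under $G$ their conditional precision matrix vanishes at nonadjacent pairs, and by the claim no path among them joins $e$ to $f$.

Near $I$ these statements define a manifold of dimension $\nu$. It contains both $M$ and the model of $G$, and each of these has dimension $\nu$ there. They therefore agree near $I$, and so everywhere by Lemma 3.3. □

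*Proof of Theorem 2.1.* Only (i) ⇒ (v) remains. By Lemma 3.2(a), $M_2$ is unimodal, so Theorem 5.1 supplies $G$. Every statement of $\mathcal I$ holds throughout the scalar model of $G$. It is therefore a separation statement of $G$ (see the Appendix), and so it holds in $M_d(G)$. Thus $M_d(G)\subseteq M_d$. The two models have the same skeleton, hence the same dimension at $I$. Lemma 3.3 gives $M_d=M_d(G)$. □

**6. A brief catalog of examples.** Table 1 applies Theorem 2.1 to six lists on four vertices, with all $d_v\ge2$.

TABLE 1

| | Statements | Chain graph | MLE always unique |
|---|---|---|---|
| 1 | $1\perp3\mid 2,4;\ \ 2\perp4\mid1,3$ | undirected four-cycle | yes |
| 2 | $1\perp2;\ \ (1,2)\perp4\mid3$ | $1\to3\leftarrow2,\ \ 3\to4$ | yes |
| 3 | $1\perp4;\ \ 1\perp3\mid2,4;\ \ 2\perp4\mid1,3$ | $1\to2-3\leftarrow4$ | yes |
| 4 | $1\perp(3,4);\ \ 2\perp4$ | none | no |
| 5 | $1\perp2\mid4;\ \ (1,2)\perp4\mid3$ | none | no |
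| 6 | $1\perp2;\ \ 1\perp4\mid3$ | none | no |

In a chain graph for a given list, an induced path $e,g,f$ is oriented $e\to g\leftarrow f$ exactly when the statement about $e,f$ does not condition on $g$. List 4, a model of seemingly unrelated regressions, would thus need both $2\to3$ and $3\to2$. Lists 5 and 6 would need $1\to3\leftarrow2$, with $4$ not a parent of $3$. Moralization then joins $1$ and $2$, which destroys $1\perp2\mid4$ in list 5 and $1\perp4\mid3$ in list 6.

**7. Consequences for model fitting and model selection.** Theorem 2.1 applies to all the graphical families of Section 1. For vector variables, a model in any of them is unimodal exactly when it coincides with a chain graph model. For every other model, each version of the MLE is discontinuous in the data. When such a model is smooth, the difficulty is not confined to a null set of samples.

**Corollary 7.1.** *Let all $d_v\ge2$, and suppose that $M_d$ is a smooth manifold but not a chain graph model. Then, for a nonempty open set of $S$, the likelihood equations have a solution that is not an MLE. This event has positive probability under every nonsingular normal law, for every sample size at least $\sum d_v$.*

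*Proof.* Let $K_1\ne K_2$ both maximize $\ell_S$, and put $S_\varepsilon=S+\varepsilon(S-K_1^{-1})$. Then $\ell_{S_\varepsilon}=(1+\varepsilon)\ell_S-\varepsilon\ell_{K_1^{-1}}$. So $K_1$ is a critical point, and it has smaller likelihood than $K_2$ when $\varepsilon>0$. The Hessian of $\ell_{K_1^{-1}}$ at $K_1$ is definite, so this critical point is nondegenerate for all small $\varepsilon>0$. It persists near $S_\varepsilon$ by the implicit function theorem. □

For scalar variables, the theorem limits the classes over which a model search can be conducted without meeting multiple maxima. The *double* of a list $\mathcal I$ is the list on $2|V|$ scalar variables that defines $M_2$. Graphically, each vertex is replaced by two adjacent copies. Chain graph models are closed under this operation, and Theorem 5.1 gives the following converse.

**Corollary 7.2.** *If a class of lists is closed under doubling and all its scalar models are unimodal, then all of them are chain graph models.*

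We have not proved that a single unimodal list with some $d_v=1$ must define a chain graph model. The second coordinate at each vertex is used only in Proposition 4.2, and it would be of interest to know whether it can be dispensed with.

## APPENDIX

**Chain graph models.** A chain graph $G$ has an ordered partition $\tau_1,\dots,\tau_k$ of its vertices such that lines join vertices of one block and arrows point to later blocks. Put $V_j=\tau_1\cup\dots\cup\tau_j$. The model $M_d(G)$ requires $e\perp f\mid V_j\setminus\{e,f\}$ whenever $e\in\tau_j$ and $f\in V_j$ are nonadjacent.

Two published results are used.

1. For positive densities, these requirements are equivalent to the global Markov property [Frydenberg (1990)]. That property asserts $a\perp b\mid C$ whenever $C$ separates $a$ from $b$ in the moral graph of the smallest anterior set containing $a$, $b$ and $C$.
2. Some nonsingular scalar normal law in the model of $G$ satisfies no conditional independence statements other than these separation statements [Peña (2011)].

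Let $(\Gamma_j,P_j)$ be the rows indexed by $\tau_j$ of the marginal precision matrix of $x_{V_j}$, with $P_j$ the diagonal block. These are global analytic coordinates on $\mathcal P$, subject only to $P_j\succ0$. The model $M_d(G)$ is the convex set on which the blocks of nonadjacent pairs vanish. It is therefore a closed connected analytic manifold of dimension $\nu$.

The log-likelihood is a sum over $j$ of terms
$$\log\det P-\operatorname{tr}(\Gamma^TP^{-1}\Gamma S_-)+\text{(linear terms)},$$
where $S_-$ is the block of $S$ for $V_{j-1}$. The second derivative of such a term in the direction $(\dot\Gamma,\dot P)$ is
$$-\operatorname{tr}(P^{-1}\dot P)^2-2\operatorname{tr}(D^TP^{-1}DS_-),\qquad D=\dot\Gamma-\dot PP^{-1}\Gamma .$$
This is negative in every nonzero direction, which proves (v) ⇒ (iii).
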